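# Combinatorial Network Optimization with Smoothed Means: Gap-Free Regret Linear in the Number of Independent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-armed bandit with linear rewards, each arm is a coefficient vector in $[0,1]^N$. Playing it earns the corresponding combination of $N$ random variables in $[0,1]$ and reveals those with nonzero coefficient. Logarithmic regret bounds for this problem depend on gaps between arms, and without gaps the worst-case regret over $n$ slots grows as $\sqrt n$. We study the regret averaged over random means with a $\phi$-smooth law, for example independent means with densities at most $\phi$.

If the variables are independent given their means, we show that every compact set of arms can be learned with regret $O(\phi N\log^2 n)$, at every horizon and with an absolute constant. If the variables of each arm split into $\kappa$ known groups, with independence only inside groups, the bound is $O(\kappa\phi N\log^2 n)$. Parallel paths show that this order cannot be improved in general for large $n$. Our policy uses the law of the means, and a horizon-dependent policy of the same order exists that does not.

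For independent variables we also prove $O(\phi N\log^3 n)$ for two explicit policies. One needs no knowledge of the law and uses linear storage and polynomially many linear optimizations. The other is ordinary Thompson sampling, when the means follow its independent Beta priors.

## I. Introduction

The multi-armed bandit is the basic model of learning while earning. In network problems the arms are matchings, paths or trees. There are exponentially many of them, but their rewards are linear in a small number $N$ of unknown edge variables. Gai, Krishnamachari and Jain [1] formulated this problem for arbitrary nonnegative coefficient vectors. They sought regret polynomial in $N$ and logarithmic in time, however many arms there are. They proved an $O(N^4\log n)$ bound, conjectured that $N\log n$ is unavoidable, and asked where the truth lies.

The constant in their bound depends on $\Delta_{\min}$, the gap between the best arm and the next. Later work determined the best dependence on this gap [3], but the gap can bring the size of the problem back in. It can be exponentially small when there are exponentially many arms, and zero when there is a continuum of them.

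We ask what learning costs when the means are not tuned to produce near-ties. As in smoothed analysis [14], [15], an adversary chooses the arms and a law for the means, subject to a density bound $\phi$. Regret is averaged over this law. Let $L$ be the largest number of variables in an arm.

Our main result (Theorem 1) is a policy with regret at most
$$161\,\kappa\,\phi\,N\,(1+\ln n)^2 .$$
Here $\kappa=1$ for independent variables, and $\kappa=L$ allows arbitrary dependence. For independent variables, **every combinatorial problem on $N$ variables is therefore, up to an absolute constant, no harder than the hardest classic bandit with $N$ arms**, once $\phi\ge8$ and $n\ge(\phi N)^8$. In that range Theorem 2 gives a matching lower bound for every proper divisor $\kappa$ of $N$. The upper bound holds for all $n$ and has no additive term that is superlinear in $N$.

The main tool is an isolation inequality for martingales in a convex set (Lemma 2). The classical isolation lemma says that random weights seldom produce a tie. Our inequality bounds, by a sum of one-dimensional terms, how far any martingale that starts at a nearly optimal point can move. It holds for all martingales at once, so it applies to the beliefs of an adaptive learner.

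The policy of Theorem 1 knows the law of the means. Theorem 3 removes this knowledge nonconstructively for a given horizon. For independent variables, Theorem 4 removes it with linear storage and polynomially many optimization calls, at the cost of one more logarithm. Theorem 5 gives the same $O(\phi N\log^3n)$ bound for ordinary Thompson sampling with independent variables and Beta priors.

Section II reviews related work and Section III states the problem. Section IV presents the policy and Section V analyzes its regret. Section VI gives applications. Sections VII and VIII treat an unknown law and Thompson sampling, and Section IX concludes.

## II. Related Work

Most work after [1] takes binary coefficients and calls the problem a combinatorial semi-bandit. Chen *et al.* [2] sharpened the analysis. Kveton *et al.* [3] proved the bounds $O(LN\log n/\Delta_{\min})$ and $O(\sqrt{LNn\log n})$, and showed that they are nearly tight on parallel paths with perfectly correlated edges. Our lower bound uses the same network.

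For independent variables, Combes *et al.* [4] and Degenne and Perchet [5] reduced the factor $L$ in the leading term to a polylogarithm of $L$. In this line of work, larger powers of the dimension remain in the other terms. The bound of Zhang and Combes [6] has leading term $N\log L\log n/\Delta_{\min}$, but also a term of order $N^2L\log L\log\log n/\Delta_{\min}$. The bound of Wagenmaker *et al.* [7] contains a squared Gaussian width, whose general estimate is $O(NL\log N)$, divided by $\Delta_{\min}$. Averaging these general bounds over the means does not give regret linear in $N$. Our policy in Section VII follows the experimental-design approach of [7].

Lai [8] showed that the Bayes regret of the classic bandit grows asymptotically as $\log^2n$. Atsidakou *et al.* [9] gave finite-time versions. Their bound for linear bandits is $O(N\log^2 n)$ times the expected inverse of a clipped gap, and they leave the analysis of Thompson sampling open. The standard gap-free Bayes bounds for Thompson sampling in semi-bandits grow as $\sqrt n$ [10], [11]. For fixed means, its regret can be exponential in $L$ [12]. If only the total reward is observed, even the Bayes regret can be of order $N\sqrt n$ [13].

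Several ideas below are borrowed. The density model and the one-coordinate-at-a-time argument come from isolation lemmas [15], [16]. Backward potentials built from random signs appear in [17]. Potential arguments for the posterior mean of the best action, followed by minimax duality, appear in [10], [18]. Bounding regret by a fraction of itself is used in [19], queuing observations in [20], and rounding them to bits in [21]. To our knowledge, the inequalities of Lemmas 2 and 3 and the resulting bounds linear in $N$ are new.

## III. Problem Formulation

The arms form a nonempty compact set $\mathcal F\subset[0,1]^N$, finite or infinite. In slot $t$ a policy picks $a(t)\in\mathcal F$, earns $a(t)\cdot X(t)$, and observes $X_i(t)$ for every $i$ with $a_i(t)\ne0$. Given their mean $\theta$, the vectors $X(t)\in[0,1]^N$ are i.i.d. over time.

Let $P$ be the convex hull of $\mathcal F$. For $w\in\mathbb R^N$ and $y\in P$, put
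$$h(w)=\max_{a\in\mathcal F}w\cdot a,\qquad \Delta_w(y)=h(w)-w\cdot y .$$
Let $A(w)\in\mathcal F$ be a maximizer, chosen by a fixed Borel rule. Computing $A(w)$ is one *optimization call*. Optimality gives $(A(w')-A(w))\cdot(w'-w)\ge0$, so $A_i(w)$ is nondecreasing in $w_i$.

**Dependence.** The support of each arm comes with a known partition into $\kappa$ groups, some possibly empty. Given $\theta$, the variables within one group are mutually independent. Nothing is assumed across groups. Independent variables have $\kappa=1$. Singleton groups give $\kappa=L$ with no independence assumption, as in [1].

**Smoothness.** The mean $\theta\in[0,1]^N$ is drawn once from a law $\nu$. We call $\nu$ *$\phi$-smooth* if, for every coordinate $i$ and every Borel $f\ge0$,
$$\mathbb E f(\theta)\le\phi\,\sup_{w\in\mathbb R^N}\int_{\mathbb R}f(w+xe_i)\,dx. \tag{1}$$
This holds if each $\theta_i$ has conditional density at most $\phi$ given the others. For example, an adversary may choose an interval of length $1/\phi$ for each mean, from which it is drawn uniformly and independently. Taking $f$ to be the indicator of the cube shows that $\phi\ge1$.

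The regret is
$$\mathfrak R_n=\mathbb E\sum_{t=1}^n\Delta_\theta(a(t)),$$
where the expectation includes $\theta$. We write $\mathfrak R_n(\theta)$ for its value given $\theta$.

## IV. Policy Design

### A. A Direct Approach

For binary arms, the bound of [3] is a sum over variables of terms $L\ln n/\Delta_i$, where $\Delta_i$ is the gap of the best suboptimal arm that uses variable $i$. By the isolation argument, a variable outside the optimal arm has $\Delta_i\le x$ with probability at most $\phi x$. Truncating very small gaps and averaging leads to the order $\phi LN\log^2n$.

This calculation does not benefit from independence, and it does not apply to real coefficients. We will avoid gaps altogether.

### B. A New Policy

Algorithm 1 samples from a posterior, as Thompson sampling does. Its new feature is that observations wait in pools and are released to the posterior at independent random times.

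> **Algorithm 1: Learning with Pooled Observations (LPO)**
>
> *Initialization.* For each $i$, set $s_i=f_i=0$ and let pool $i$ be empty.
>
> *Main loop.* In each slot:
> 1. Draw $w^0,\dots,w^N$ independently from the law proportional to $\prod_i w_i^{s_i}(1-w_i)^{f_i}\,\nu(dw)$.
> 2. Play $a=A(w^0)$.
> 3. For each nonempty pool $i$, independently with probability $A_i(w^i)/(2\kappa)$, release a uniformly chosen bit from the pool. Increase $s_i$ if it is 1 and $f_i$ if it is 0.
> 4. Choose one of the $\kappa$ groups of $a$ uniformly. For each $i$ in it, add an independent Bernoulli$(X_i(t))$ bit to pool $i$.

A pool is described by its numbers of zeros and ones, so the policy keeps $4N$ counters. Each slot uses $N+1$ posterior samples and optimization calls. If $\nu$ is a product law, sampling is done one coordinate at a time.

An arm reveals its variables together, in a pattern dictated by $\mathcal F$. The pools remove this pattern while preserving, up to a factor $2\kappa$, the rate at which each variable is used. This lets us analyze one coordinate at a time.

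## V. Analysis of Regret

### A. Upper Bound

The usual analysis counts the plays of suboptimal arms. We instead show that large regret forces the posterior mean of the best arm to move, and then bound how much it can move.

**Theorem 1.** *For every compact $\mathcal F\subset[0,1]^N$, every $\phi$-smooth $\nu$ and every $n\ge1$, the regret of LPO with $\kappa$ groups satisfies*
$$\mathfrak R_n\le161\,\kappa\phi N(1+\ln n)^2 .$$

The proof uses two lemmas.

**Lemma 1.** *Let $Z\subset[0,1]\times\mathbb R$ be bounded and nonempty, let $\psi\in C^1[0,1]$, and put $f(x,s)=\sup_{(z,c)\in Z}[xz+c+s\psi(z)]$. For every $s$, the integrand below is nonnegative and*
$$\int_{\mathbb R}\Big[\frac{f(x,s)+f(x,-s)}2-f(x,0)\Big]dx\le\frac{s^2}2\int_0^1\psi'(z)^2dz .$$

*Proof.* Nonnegativity follows from convexity in $s$. By Fatou's lemma, applied along finite subsets increasing to a dense subset, we may assume that $Z$ is finite. We may also assume that its first coordinates are distinct.

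Restrict $s$ to a bounded symmetric interval. Choose $M$ so that all crossings of the lines $x\mapsto xz+c+s\psi(z)$ lie in $(-M,M)$. The integrand vanishes outside this range.

Put $I(s)=\int_{-M}^Mf(x,s)\,dx$. For each $s$, the maximizing slope $z(x,s)$ is unique and locally constant except at finitely many $x$. Hence $I$ is $C^1$, with $I'(s)=\int_{-M}^M\psi(z(x,s))\,dx$.

Except at finitely many $s$, the list $z_0<\dots<z_k$ of slopes on the upper envelope is locally constant. The breakpoint between $z_{j-1}$ and $z_j$ moves with velocity $-(\psi(z_j)-\psi(z_{j-1}))/(z_j-z_{j-1})$. By Cauchy–Schwarz,
$$I''(s)=\sum_{j=1}^k\frac{(\psi(z_j)-\psi(z_{j-1}))^2}{z_j-z_{j-1}}\le\int_0^1\psi'(z)^2dz .$$
Integrating twice gives the claim. ∎

**Lemma 2 (isolation for martingales).** *Fix coordinates $i_1,\dots,i_R$ and $C^1$ functions $\psi_r(v,z)$ on $[0,1]^2$. There is a continuous $\Gamma\ge0$ on $\mathbb R^N$, depending only on these data and $P$, with the following two properties.*

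*(a) If $\theta$ is $\phi$-smooth, then $\mathbb E\Gamma(\theta)\le\frac\phi2\sum_r\iint(\partial_z\psi_r)^2\,dv\,dz$.*

*(b) Let $y^0,\dots,y^R$ be a $P$-valued martingale for a filtration $(\mathcal G_r)$. Let $V_r$ and $\xi_r\in[-1,1]$ be $\mathcal G_r$-measurable. Suppose that $V_r$ is uniform on $[0,1]$ and independent of $\mathcal G_{r-1}$, and that $\mathbb E[\xi_r\mid\mathcal G_{r-1},V_r]=0$. Then almost surely, for all $w$ simultaneously,*
$$\mathbb E\Big[\sum_r\xi_r\,\psi_r(V_r,y^r_{i_r})\,\Big|\,\mathcal G_0\Big]\le\Delta_w(y^0)+\Gamma(w).$$

*Proof.* Start from $U_R=h$ and define, backward in $r$,
$$\Omega_r(y)=\inf_w\,[U_r(w)-w\cdot y],$$
$$M_r^\pm(w,v)=\sup_{y\in P}\,[w\cdot y+\Omega_r(y)\pm\psi_r(v,y_{i_r})],$$
$$U_{r-1}(w)=\frac12\int_0^1\big(M_r^+(w,v)+M_r^-(w,v)\big)\,dv .$$
By induction, $U_r$ is convex and $U_r-h$ is bounded. Thus $\Omega_r$ is bounded on $P$ and equals $-\infty$ outside $P$. The Fenchel–Moreau theorem gives $U_r(w)=\sup_{y\in P}[w\cdot y+\Omega_r(y)]$. Put $\Gamma=U_0-h$.

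(a) Fix $w$ and $v$, and apply Lemma 1 with $s=1$ and $Z=\{(y_{i_r},\,w\cdot y+\Omega_r(y)):y\in P\}$. Integrating over $v$ shows that $U_{r-1}-U_r\ge0$, and that its integral along any line in direction $e_{i_r}$ is at most $\frac12\iint(\partial_z\psi_r)^2$. Apply (1) and sum over $r$.

(b) For every $w$,
$$w\cdot y^r+\Omega_r(y^r)+\xi_r\psi_r(V_r,y^r_{i_r})\le\frac{1+\xi_r}2M_r^+(w,V_r)+\frac{1-\xi_r}2M_r^-(w,V_r).$$
Given $\mathcal G_{r-1}$, the right side has mean $U_{r-1}(w)$, and $w\cdot y^r$ has mean $w\cdot y^{r-1}$. Taking the infimum over rational $w$ gives
$$\mathbb E[\Omega_r(y^r)+\xi_r\psi_r(V_r,y^r_{i_r})\mid\mathcal G_{r-1}]\le\Omega_{r-1}(y^{r-1}).$$
Since $\Omega_R=0$ on $P$, the conditional expectation in (b) is at most $\Omega_0(y^0)$. Finally, $\Omega_0(y^0)\le U_0(w)-w\cdot y^0=\Delta_w(y^0)+\Gamma(w)$ for every $w$. ∎

*Proof of Theorem 1.* We allow an arbitrary law $\nu$ until the last paragraph.

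**Step 1: the martingale.** Let $\mathcal G_t$ contain the arms, chosen groups, release decisions and released bits before slot $t$. It contains the pool sizes, but not the values of the pooled bits.

The bits added in one slot come from one group, so given $\theta$ and the past they are independent Bernoulli$(\theta_i)$. A bit affects nothing until it is released. We may therefore generate it afresh at release. In particular, the law in line 1 is the conditional law of $\theta$ given $\mathcal G_t$.

Put $y(t)=\mathbb E[A(\theta)\mid\mathcal G_t]$. Given $\mathcal G_t$, the arm $a(t)$ is independent of $\theta$ and has mean $y(t)$. The expected regret in slot $t$ is therefore
$$r_t=\mathbb E\Delta_\theta(y(t))=\sum_i\mathbb E\operatorname{Cov}(\theta_i,A_i(\theta)\mid\mathcal G_t). \tag{2}$$

Given $\mathcal G_t$, the release decisions are independent of one another, of $\theta$ and of $a(t)$. We realize them with fresh uniform variables $V_{t,i}$: a nonempty pool $i$ releases a bit exactly when $\kappa V_{t,i}\le y_i(t)/2$. We include past $V$'s in $\mathcal G_t$.

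For $0\le i<N$, let $\mathcal G_{t,i}$ add to $\mathcal G_t$ the variables $V_{t,j}$ and the bits released in slot $t$ for $j\le i$. Put $\mathcal G_{t,N}=\mathcal G_{t+1}$. Then $y^{t,i}=\mathbb E[A(\theta)\mid\mathcal G_{t,i}]$ is a $P$-valued martingale in lexicographic order.

For a step $(t,i)$ we abbreviate
$$y=y_i(t),\qquad\tilde y=y_i^{t,i-1},\qquad y'=y_i^{t,i},$$
$$\mu=\mathbb E[\theta_i\mid\mathcal G_t],\qquad\tilde\mu=\mathbb E[\theta_i\mid\mathcal G_{t,i-1}],\qquad\tilde\rho=\operatorname{Cov}(\theta_i,A_i(\theta)\mid\mathcal G_{t,i-1}).$$
Call the step *regular* if pool $i$ is nonempty at the start of the slot, $y\ge1/n$, and $\tilde y\le2y$. This event belongs to $\mathcal G_{t,i-1}$.

**Step 2: regular steps account for the regret.** Fix $i$. By the law of total covariance, the $i$-th term of (2) equals $\mathbb E\tilde\rho+\mathbb E[(\tilde\mu-\mu)(\tilde y-y)]$. As $t$ varies, these differences are disjoint increments of martingales in $[0,1]$. By Cauchy–Schwarz, the second terms sum to at most $1/4$.

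Next, $|\tilde\rho|\le\tilde y$, so it suffices to sum $\tilde y$ over the steps that are not regular. There are three cases.

*Case 1: $\tilde y>2y$.* Here $\tilde y\ln(\tilde y/y)-\tilde y+y\ge(\ln2-\frac12)\tilde y$. The left side is always nonnegative and has mean $\mathbb E[\tilde y\ln\tilde y-y\ln y]$. The function $z\ln z$ is convex with range $[-1/e,0]$ on $[0,1]$, so these means sum to at most $1/e$. This case contributes at most 2.

*Case 2: $\tilde y\le2y$ and $y<1/n$.* This case contributes at most 2.

*Case 3: $\tilde y\le2y$ and the pool is empty.* Let $\ell_t$ be the pool size and put $p=y/\kappa$. Given $\mathcal G_t$, a bit arrives with probability at least $p$, because $a_i\le1$. Independently, a nonempty pool loses a bit with probability $p/2$. Since $(1+p/2)(1-p/2)\le1$,
$$\mathbb E[2^{-\ell_{t+1}}\mid\mathcal G_t]\le2^{-\ell_t}-\tfrac p2\mathbf 1\{\ell_t=0\}.$$
Hence $\sum_t\mathbb E[y\mathbf 1\{\ell_t=0\}]\le2\kappa$, and this case contributes at most $4\kappa$.

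Summing over $i$ gives
$$\sum_{t\le n}\sum_i\mathbb E[\tilde\rho\,\mathbf 1\{\text{regular}\}]\ge\mathfrak R_n-\tfrac{17}2\kappa N. \tag{3}$$

**Step 3: regret makes the martingale move.** Put $c=\kappa V_{t,i}+1/n$. If the step is regular and a bit $B$ is released, set
$$\xi_{t,i}=\frac{\tilde y+c}{4y}\,(B-\tilde\mu).$$
Otherwise set $\xi_{t,i}=0$. In the first case $\tilde y+c\le2y+y/2+y$, so $|\xi_{t,i}|\le1$. Also $\mathbb E[\xi_{t,i}\mid\mathcal G_{t,i-1},V_{t,i}]=0$.

Define $\beta_c$ by
$$\ln(y'+c)=\ln(\tilde y+c)+\frac{y'-\tilde y}{\tilde y+c}-\beta_c .$$
The integral form of Taylor's remainder gives $0\le\beta_c\le\beta_{1/n}$. Moreover, $\mathbb E\beta_{1/n}$ is the decrease of $\mathbb E\ln(y_i+1/n)$ in this step. That expectation never increases along the martingale, so for each $i$ these decreases sum to at most $\ln(n+1)$.

Given $\mathcal G_{t,i-1}$ and a value of $V_{t,i}$ that causes a release, the tower property gives
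$$\mathbb E[(B-\tilde\mu)(y'-\tilde y)]=\mathbb E[(B-\tilde\mu)A_i(\theta)]=\tilde\rho .$$
A release at a regular step has probability $y/(2\kappa)$. Therefore
$$\mathbb E[\xi_{t,i}\ln(y'+c)]\ge\frac1{8\kappa}\mathbb E[\tilde\rho\,\mathbf 1\{\text{regular}\}]-\mathbb E\beta_{1/n}.$$
Let $G_t$ be the sum of the left side over $i$. By (3),
$$16\kappa\sum_{t\le n}G_t\ge2\mathfrak R_n-\kappa N\,(17+16\ln(n+1)). \tag{4}$$

**Step 4: the movement is limited.** For each $s\le n$, apply Lemma 2 to the steps $(t,i)$ with $s\le t\le n$, using
$$\psi_{t,i}(v,z)=\frac{16\kappa}t\ln(z+\kappa v+1/n).$$
Call the resulting function $\Gamma_s$. Part (b) holds for all $w$ at once, so we may put $w=\theta$ and take expectations:
$$16\kappa\sum_{t=s}^n\frac{G_t}t\le r_s+\mathbb E\Gamma_s(\theta).$$
Sum over $s$. Each $G_t/t$ appears $t$ times, so the left side becomes that of (4). Hence, for every law $\nu$,
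$$\mathfrak R_n\le\mathbb E D_n(\theta),\qquad D_n:=\sum_{s\le n}\Gamma_s+\kappa N(17+16\ln(n+1)). \tag{5}$$

Now let $\nu$ be $\phi$-smooth. Integrating first in $v$ gives $\iint(\partial_z\psi_{t,i})^2\le256\kappa\ln(n+1)/t^2$. Part (a) yields
$$\sum_{s\le n}\mathbb E\Gamma_s(\theta)\le128\,\kappa\phi N\ln(n+1)\sum_{t\le n}\frac1t .$$
Thus $\mathbb ED_n(\theta)\le161\kappa\phi N(1+\ln n)^2$. ∎

**Remark 1.** The means may be dependent. Only (1) is used, and the function $D_n$ does not depend on $\nu$.

**Remark 2.** The proof also allows a known bounded offset in the reward of each arm. Append the offset as an extra coordinate whose weight is fixed at 1. It contributes nothing to (2), and (1) is never used in its direction.

This covers mean rewards that are convex in $\theta$, one form of the nonlinear question in [1]. Suppose each of finitely many arms has mean reward $\max(y\cdot\theta+c)$, over a compact family of pairs $(y,c)$ with $y\in[0,1]^N$ supported on the variables that the arm reveals. Run LPO on the pairs and play the arm of the chosen pair. The optimum is unchanged and the true reward is at least the linear one, so Theorem 1 holds.

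### B. Lower Bound

**Theorem 2.** *Let $N=K\kappa$ with an integer $K\ge2$, and let $\phi\ge8$. Let $\mathcal F$ consist of $K$ disjoint paths of $\kappa$ edges each, so that $L=\kappa$. There are a $\phi$-smooth law $\nu$ and a law of $X$ given $\theta$ such that, for $n\ge(\phi N)^8$, every policy has*
$$\mathfrak R_n\ge\kappa\phi N\ln^2n\,/\,22528 .$$

*Proof.* Draw $u_i$ for each edge and $s_j$ for each path, independently and uniformly from $[-1/\phi,1/\phi]$. Let $\bar u_j$ be the average of $u_i$ on path $j$. For an edge $i$ on path $j$, put
$$\theta_i=\tfrac12+u_i-\bar u_j+s_j/\kappa,\qquad X_i(t)=\tfrac12+u_i-\bar u_j+\sigma_j(t)/4 .$$
Here the $\sigma_j(t)$ are independent signs, equal to $+1$ with probability $p_j=\frac12+2s_j/\kappa$. Then $X_i(t)$ lies in $[0,1]$ and has mean $\theta_i$.

To check (1), condition on everything except $u_i$ and $s_j$, and put $z=s_j-u_i$. The other means depend only on $z$, while for fixed $z$ the mean $\theta_i$ is a translate of $u_i$. The pair $(u_i,z)$ has density at most $\phi^2/4$, and $z$ ranges over an interval of length $4/\phi$. This gives (1).

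Reveal all the $u_i$ to the policy. What remains is a $K$-armed Bernoulli bandit with regret $\mathfrak R'=2\mathfrak R_n/\kappa$. Its means $p_j$ are independent and uniform on an interval $I\subset[1/4,3/4]$ of length $4/(\phi\kappa)$. The rest is a finite-time form of Lai's argument [8].

Let $x_j=\max_{k\ne j}p_k$, and let $T_j$ count the plays of path $j$. The first term below sums to $\mathfrak R'$, and the second to at most $\mathfrak R'$, so
$$2\mathfrak R'\ge\sum_j\mathbb E\big[(x_j-p_j)_+T_j+(p_j-x_j)_+(n-T_j)\big]. \tag{6}$$

Put $\delta=|I|/(4K)=1/(\phi N)$. With probability at least $1/2$, the point $x_j$ is at distance at least $\delta$ from both ends of $I$. Fix the other means on this event, and compare $p_j=x_j-d$ with $p_j=x_j+d$ for $n^{-1/4}\le d\le\delta$.

The divergence between the two laws of the history is at most $22d^2\,\mathbb E_-T_j$ [22, Lemma 15.1]. The Bretagnolle–Huber inequality states that $\mathbb P_-(E)+\mathbb P_+(E^c)\ge\frac12e^{-\mathrm{KL}}$ [22, Theorem 14.2]. With $E=\{T_j\ge n/2\}$ it gives
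$$\mathbb E_-T_j+\mathbb E_+(n-T_j)\ge\max\Big\{\mathbb E_-T_j,\ \frac n4e^{-22d^2\mathbb E_-T_j}\Big\}\ge\frac{\ln n}{88d^2}.$$
Indeed, if the first entry is smaller than the last expression, the second is at least $n^{3/4}/4\ge n^{1/4}/(4d^2)$.

Substituting in (6) and using $\delta\ge n^{-1/8}$,
$$2\mathfrak R'\ge\frac K{2|I|}\cdot\frac{\ln n}{88}\,\ln(\delta n^{1/4})\ge\frac{\phi N\ln^2n}{5632}.$$
Multiplying by $\kappa/4$ proves the theorem. ∎

## VI. Applications

In each example the means are $\phi$-smooth and LPO is run with their law.

### A. Maximum Weighted Matching

With $M$ users and $Q$ channels there are $N=MQ$ throughputs. If they are independent, the regret is $O(\phi MQ\log^2n)$, and each optimization call is one assignment problem.

Suppose instead that the channels form independent blocks of $\kappa$ adjacent frequencies, with arbitrary dependence inside a block. Group the edges of a matching by the position of their channel in its block. The regret is then $O(\kappa\phi MQ\log^2n)$.

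### B. Shortest Path and Minimum Spanning Tree

For costs, let $A(w)$ be a minimizer. The proof of Theorem 1 applies with the signs of the covariances and of $\xi_{t,i}$ reversed, and with $w=-\theta$ in Lemma 2. Independent edge costs give regret $O(\phi|E|\log^2n)$ for both problems, whatever the lengths of the paths. The sampled costs are nonnegative, so Dijkstra's algorithm applies even when the graph has cycles.

### C. K Simultaneous Actions

For finite $\mathcal F$, playing $K$ distinct arms amounts to playing their average and multiplying the reward by $K$. With independent variables, the regret against the $K$ best arms is $O(K\phi N\log^2n)$.

## VII. Unknown Law of the Means

### A. The Optimal Order

**Theorem 3.** *For each $n$ there is a policy, depending only on $n$, $\mathcal F$ and the groups, such that $\mathfrak R_n\le161\kappa\phi N(1+\ln n)^2+1$ for every $\phi$ and every $\phi$-smooth law.*

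*Proof.* Choose a finite subset of $\mathcal F$ that approximates every arm within $\ell_1$-distance $1/n$ by an arm with the same support and groups. Consider the deterministic $n$-slot policies that choose such an arm and one of its groups, using only the rounded bits of the groups chosen earlier. There are finitely many, and the regret of each is a polynomial in $\theta$.

LPO with its arms rounded to this subset is a mixture of these policies. By (5), for every law $\nu$ some mixture satisfies $\mathbb E_\nu[\mathfrak R_n(\theta)-D_n(\theta)]\le1$. The function $D_n$ is continuous and the cube is compact. By the minimax theorem, a single mixture satisfies $\mathfrak R_n(\theta)\le D_n(\theta)+1$ for all $\theta$. Now average over $\theta$. ∎

### B. An Explicit Policy

Theorem 3 gives no bound on computation. For $\kappa=1$ we now give a policy that has one. Let $g$ be a standard Gaussian vector, let $\circ$ denote the entrywise product, and put $C=500$. Given $T\ge2$ and an estimate $w$, define for $x\in P$
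$$b_i(x)=\frac{C\ln T}{Tx_i+1},\qquad\sigma_i(x)=\frac C{\sqrt{Tx_i+1}},$$
$$J(x)=\mathbb E\,h\big(w+b(x)+\sigma(x)\circ g\big)-w\cdot x .$$

> **Algorithm 2: Learning with Gaussian Designs (LGD)**
>
> *Initialization.* Set $w=0$.
>
> *Main loop.* For $T=2,4,8,\dots$:
> 1. Play $T$ i.i.d. arms whose mean $x$ satisfies $J(x)\le\min_PJ+N/T$.
> 2. Replace each $w_i$ by the average of its observations in this epoch, or by 0 if there were none.

**Theorem 4.** *Let $\kappa=1$. For every compact $\mathcal F\subset[0,1]^N$, every $\phi$-smooth law and every $n$, LGD has regret $O(\phi N\ln^3(n+2))$ with an absolute constant. It can be run with $O(N)$ stored numbers and $\mathrm{poly}(N,t)$ optimization calls in slot $t$. These calls may have negative weights.*

We need a Gaussian counterpart of Lemma 2 and a standard comparison.

**Lemma 3.** *For $T\ge2$ and $\lambda\ge1$ there is a continuous $\Lambda_{T,\lambda}\ge0$ with*
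$$\mathbb E\Lambda_{T,\lambda}(\theta)\le16\lambda^2\phi N\ln^2(T+1)/T$$
*for every $\phi$-smooth $\theta$, and with the following property. Let $u:\mathbb R^N\to P$ be Borel, with $u_i$ nondecreasing in its $i$-th argument. Put $y=\mathbb Eu(g)$ and $c_i=\mathbb E[g_iu_i(g)]\ge0$. Then for every $w$,*
$$\lambda\sum_i\frac{c_i}{\sqrt{Ty_i+1}}\le\Delta_w(y)+\Lambda_{T,\lambda}(w).$$

*Proof.* Put $\psi(z)=4e\lambda\sqrt{(\ln T)/T}\,\sqrt{z+1/T}$ and
$$\Lambda_{T,\lambda}(w)=\frac{\lambda N}T+\mathbb E\max_{z\in P}\Big[w\cdot z+\sum_ig_i\psi(z_i)\Big]-h(w).$$
Add the terms $g_i\psi(z_i)$ one at a time. By the symmetry of $g_i$, Lemma 1 and (1), each raises the expected maximum at $w=\theta$ by at most
$$\frac\phi2\int_0^1\psi'^2\le\frac{2e^2\lambda^2\phi\ln^2(T+1)}T .$$
This proves the first claim.

For the second, let $\mathcal N_\tau f(x)=\mathbb Ef(\tau x+\sqrt{1-\tau^2}\,g)$. Gaussian hypercontractivity [23] states that $\|\mathcal N_\tau f\|_2\le\|f\|_{1+\tau^2}$. Take $\tau^2=1/(2\ln T)$. If $0\le f\le1$ has mean $m\ge T^{-2}$, then
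$$\|\mathcal N_\tau f\|_2\le m^{1-\tau^2}\le em. \tag{7}$$

Put $v=\mathcal N_{1/\sqrt2}\,u$ and $\bar u=\mathcal N_\tau v$. Both take values in $P$ and have mean $y$. The derivative
$$d_i(x):=\partial_iv_i(x)=\mathbb E\big[g_i\,u_i((x+g)/\sqrt2)\big]$$
lies in $[0,1]$ and has mean $c_i/\sqrt2$. Gaussian integration by parts gives
$$\mathbb E\Big[g_i\sqrt{\bar u_i(g)+1/T}\Big]=\frac\tau2\,\mathbb E\frac{\mathcal N_\tau d_i(g)}{\sqrt{\bar u_i(g)+1/T}}\ge0. \tag{8}$$

Suppose $c_i\ge1/T$. Then $y_i\ge c_i^2\ge T^{-2}$ and $\mathbb Ed_i\ge T^{-2}$. By Cauchy–Schwarz and (7),
$$\mathbb E[\bar u_i\,\mathcal N_\tau d_i]\le e^2y_i\,\mathbb Ed_i .$$
Apply Jensen's inequality in (8) under the probability density $\mathcal N_\tau d_i/\mathbb Ed_i$. This bounds (8) below by $\tau c_i/\big(2\sqrt2\sqrt{e^2y_i+1/T}\big)$. Hence
$$\mathbb E[g_i\psi(\bar u_i(g))]\ge\frac{\lambda c_i}{\sqrt{Ty_i+1}}-\frac\lambda T .$$
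The same inequality holds when $c_i<1/T$, because (8) is nonnegative. To finish, take $z=\bar u(g)$ in the definition of $\Lambda_{T,\lambda}$. ∎

**Lemma 4.** *If $\mathbb Ee^{sZ}\le e^{\sigma^2s^2/2}$ for all real $s$, then $\mathbb Ef(Z)\le\mathbb Ef(4\sigma g_1)$ for every convex $f$.*

*Proof.* Take $\sigma=1$. Both variables have mean zero, so it suffices to show $\mathbb E(\pm Z-x)_+\le\mathbb E(4g_1-x)_+$ for $x\ge0$. For $x\le2$, the left side is at most $\frac12\mathbb E|Z|\le\frac12$, and the right side is at least $4/\sqrt{2\pi}-1>\frac12$. For $x\ge2$, integrate $\mathbb P(\pm Z>r)\le e^{-r^2/2}\le\mathbb P(4g_1>r)$ over $r\ge x$. ∎

*Proof of Theorem 4.* Fix $\theta$, and write $\Delta=\Delta_\theta$ and $a^*=A(\theta)$. Condition on the start of an epoch, and measure the error of $w$ by
$$\eta=\max_{y\in P}\big[\,|(w-\theta)\cdot(y-a^*)|-\Delta(y)/2\,\big]\in[0,N].$$
Then $0\le\Delta_w(a^*)\le\eta$, and so on $P$
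$$\Delta/2-\eta\le\Delta_w\le3\Delta/2+2\eta. \tag{9}$$

The function $h$ is convex and coordinatewise nondecreasing. With $b=b(x)$ and $\sigma=\sigma(x)$, it follows that $J(x)$ is at least each of
$$\Delta_w(x),\qquad\max_y\,[b\cdot y-\Delta_w(y)],\qquad\mathbb E\max_y\,[(\sigma\circ g)\cdot y-\Delta_w(y)]. \tag{10}$$
In particular, $\Delta(x)\le2J(x)+2\eta$.

**Step 1: a cheap design exists.** The map $x\mapsto\mathbb EA(w+b(x)+\sigma(x)\circ g)$ is continuous from $P$ to $P$. By Brouwer's theorem it has a fixed point $x^\circ$. Take $u(g)=A(w+b+\sigma\circ g)$ at this point. In the notation of Lemma 3,
$$J(x^\circ)=b\cdot x^\circ+\sum_i\sigma_ic_i,\qquad b\cdot x^\circ\le\frac{CN\ln T}T .$$
Lemma 3 with $\lambda=3C$ gives $3\sum_i\sigma_ic_i\le2J(x^\circ)+2\eta+\Lambda_{T,3C}(\theta)$. Solving for $J(x^\circ)$, the design $x$ used by the policy satisfies
$$J:=J(x)\le2\eta+\gamma_T,\qquad\gamma_T:=\Lambda_{T,3C}(\theta)+(3C\ln T+1)N/T. \tag{11}$$

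**Step 2: the error contracts.** Let $w'$ and $\eta'$ be the next estimate and its error. Let $m_i$ count the observations of variable $i$ in the epoch, and put $S=\{i:m_i\le Tx_i/2\}$.

Chernoff's bound gives $\mathbb P(i\in S)\le e^{-Tx_i/8}$. Thus the number $Y$ of indices $i\in S$ with $Tx_i\ge8\ln T$ has mean at most $N/T$. Every other $i\in S$ has $b_i\ge C/10$. By (9) and (10), the coordinates in $S$ contribute to $|(w'-\theta)\cdot(y-a^*)|$ at most
$$\sum_{i\in S}(y_i+a_i^*)\le\frac{10}C\,b\cdot(y+a^*)+2Y\le\frac{\Delta(y)}4+\frac{20}C(2\eta+J)+2Y .$$

Let $z$ equal $w'-\theta$ outside $S$ and zero on $S$. Given the arms, its coordinates are independent. Outside $S$ we have $3m_i\ge Tx_i+1$. By Hoeffding's lemma, each $z_i$ therefore satisfies the hypothesis of Lemma 4 with parameter $\sigma_i/C$. Replacing one coordinate at a time, and using (9) and (10),
$$\mathbb E\max_y\Big[\pm z\cdot(y-a^*)-\frac{\Delta(y)}4\Big]\le\frac4C\,\mathbb E\max_y\Big[(\sigma\circ g)\cdot y-\frac C{16}\Delta(y)\Big]\le\frac4C(2\eta+J).$$
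The maxima for the two signs are both nonnegative, so we may add them. With (11),
$$\mathbb E\eta'\le\frac{28}C(4\eta+\gamma_T)+\frac{2N}T\le\frac\eta4+\gamma_T .$$

**Step 3: summing.** Let $e_T=T\,\mathbb E[\eta\mid\theta]$ for the epoch of length $T$. Then $e_2\le2N$ and $e_{2T}\le e_T/2+2T\gamma_T$. The regret of this epoch is at most $6e_T+2T\gamma_T$. Summing over the epochs that begin by slot $n$,
$$\mathfrak R_n(\theta)\le24N+26\sum_TT\gamma_T .$$
There are $O(\ln(n+2))$ terms, and by Lemma 3 each has mean $O(\phi N\ln^2(n+2))$.

**Step 4: computation.** The function $(b,\sigma)\mapsto\mathbb Eh(w+b+\sigma\circ g)$ is convex, and is nondecreasing in each $b_i$ and each $\sigma_i\ge0$. Since $b_i(x)$ and $\sigma_i(x)$ are convex, so is $J$. One optimization call gives an unbiased estimate of $\nabla J$, with entries
$$(b_i'+\sigma_i'g_i)\,A_i(w+b+\sigma\circ g)-w_i .$$
Its second moment is polynomial in $N$ and $T$. So is a bound $H$ on the Hessian of $J$: differentiate the Gaussian density, using that $h$ is $\sqrt N$-Lipschitz and $\sigma_i\ge C/\sqrt{T+1}$.

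Run the Frank–Wolfe iteration $x^{j+1}=(1-\alpha_j)x^j+\alpha_jA(-\widehat\nabla_j)$ with $\alpha_j=2/(j+2)$, starting from any arm at $j=0$. Here $\widehat\nabla_j$ averages enough estimates to have mean Euclidean error at most $\delta$. The expected optimality errors $\epsilon_j$ satisfy
$$\epsilon_{j+1}\le(1-\alpha_j)\epsilon_j+\alpha_j\delta\sqrt N+\alpha_j^2HN/2 .$$
By induction $\epsilon_k\le\delta\sqrt N+2HN/(k+2)$ for $k\ge1$. This is at most $N/T$ after polynomially many calls.

During the iteration keep a single arm, replacing it by $A(-\widehat\nabla_j)$ with probability $\alpha_j$. The final arm has mean $x=\mathbb Ex^k$, and $J(x)\le\mathbb EJ(x^k)$. Repeating this independently in each slot implements line 1 with $O(N)$ storage. ∎

## VIII. Thompson Sampling

Ordinary Thompson sampling rounds each observation to a bit, updates a Beta posterior for each variable at once, and plays $A(w)$ for one posterior sample $w$. It uses $2N$ counters and one optimization call per slot.

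**Theorem 5.** *Let $\kappa=1$, and let the means be independent Beta$(\alpha_i,\beta_i)$ variables with $\alpha_i,\beta_i\ge1$ and densities at most $\phi$. For every compact $\mathcal F\subset[0,1]^N$ and every $n$, Thompson sampling with this prior satisfies*
$$\mathfrak R_n\le4096\,\phi N\ln^3(n+2).$$

*Proof.* Let $\mathcal H_t$ be the history of arms and bits. Put $y(t)=\mathbb E[A(\theta)\mid\mathcal H_t]$ and $\rho_i(t)=\operatorname{Cov}(\theta_i,A_i(\theta)\mid\mathcal H_t)$. Identity (2) holds as before. Let $k_i(t)$ be the sum of the two posterior parameters of $\theta_i$.

A Beta$(\alpha,\beta)$ density $p$ satisfies $(x(1-x)p)'=(\alpha-(\alpha+\beta)x)p$. Let $p_t$ be the joint posterior density. Integration by parts in coordinate $i$ gives
$$k_i(t)\rho_i(t)=\iint p_t(w)\,w_i(1-w_i)\;d_{w_i}A_i(w)\,dw_{-i}\ge0 .$$
This integrates $p_t$ against a fixed positive measure. Also $\mathbb E[p_{t+1}(w)\mid\mathcal H_t,a(t)]=p_t(w)$. If $q_i\ge y_i$ is the conditional probability of observing variable $i$, it follows that
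$$\mathbb E[\rho_i(t+1)\mid\mathcal H_t]=\rho_i(t)\Big(1-\frac{q_i}{k_i+1}\Big).$$
Summation by parts gives
$$\sum_{t\le n}\mathbb E\Big[\frac{t\,q_i}{k_i+1}\,\rho_i(t)\Big]\le\sum_{t\le n}\mathbb E\rho_i(t).$$
So the pairs $(t,i)$ with $ty_i>2(k_i+1)$ contribute at most $\mathfrak R_n/2$ to the regret.

For the remaining pairs, write the posterior sample as $w_i=F_i(g_i)$ with $F_i$ increasing, and put $u(g)=A(w)$. Marchal and Arbel [24, Theorem 1] show that the centered variable $Z=w_i-\mathbb Ew_i$ satisfies the hypothesis of Lemma 4 with $\sigma^2=1/(4(k_i+1))$. Hence, for every real $s$,
$$\mathbb E[Z\mathbf 1\{g_i>s\}]\le\mathbb E(Z-4\sigma s)_++4\sigma s\,\mathbb P(g_i>s)\le4\sigma\,\mathbb E[g_i\mathbf 1\{g_i>s\}].$$
The function $\mathbb E[u_i\mid g_i]$ is nondecreasing, so it is a constant plus a positive mixture of such indicators. Therefore $\rho_i\le2c_i/\sqrt{k_i+1}$, with $c_i$ as in Lemma 3.

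When $ty_i\le2(k_i+1)$, we have $(t+1)y_i+1\le4(k_i+1)$, and so $\rho_i\le4c_i/\sqrt{(t+1)y_i+1}$. By Lemma 3 with $T=t+1$ and $\lambda=16$, these terms sum over $i$ to at most $\frac14[\Delta_\theta(y(t))+\Lambda_{t+1,16}(\theta)]$. Altogether,
$$\mathfrak R_n\le\frac34\mathfrak R_n+\frac14\sum_{t\le n}\mathbb E\Lambda_{t+1,16}(\theta).$$
The first bound of Lemma 3 and $\sum_{t\le n}1/(t+1)\le\ln(n+2)$ complete the proof. ∎

## IX. Conclusion

We have determined the order of the smoothed regret of bandits with linear rewards, in the worst case over arm sets and $\phi$-smooth laws. In the parameter range of Theorem 2 it is $\kappa\phi N\log^2n$. This gives $\phi N\log^2n$ for independent variables and $\phi LN\log^2n$ under arbitrary dependence. The upper bound holds at every horizon and needs no gap or finiteness assumption on the arms. These are bounds on the average over the means, and particular means can still force regret of order $\sqrt n$.

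Three questions remain open. We do not know whether the third logarithm in Theorems 4 and 5 can be removed. We do not characterize the optimal regret of each individual arm set, which can be much smaller than our bound. Finally, our policies are centralized, and it would be useful to know whether the same order is attainable when separate users control separate coordinates.
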